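# A Priori Metric Routes for Independent Probabilistic Customers Are Within a Constant Factor of Re-optimization at Every Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study routing with probabilistic customers, where a visiting order is fixed in advance and absent customers are skipped. The classical guarantees for this strategy concern expected cost, and a tour of minimum expected cost can be very poor on unusually busy days. Assume that travel costs form a symmetric metric with a depot and that customers realize independently. We prove that some single a priori tour has realized cost stochastically dominated by a universal constant times the cost of re-optimizing with full information. This tour is therefore within a constant factor of re-optimization at all quantiles simultaneously.

A randomized algorithm, polynomial in the input size and in $1/\delta$, finds a tour with this guarantee at every quantile level in $[\delta,1]$. In particular, arbitrarily rare overruns are covered in polynomial time. The proof rests on an exact change of measure for Prim's algorithm and on a deterministic procedure that merges many master routes into one tour. We derive the same dominance for capacitated routing with restocking. We also give an algorithm for multi-vehicle routing with duration and load chance constraints that preserves fleet size and reliability while enlarging both limits by constant factors. The constants are explicit but large.

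**Keywords:** vehicle routing; probabilistic routing; stochastic dominance; chance constraints

## 1 Introduction

In *a priori* routing, a planner orders all potential customers before learning which of them need service. Each day, the vehicle follows that order and omits the absent ones [2, 16]. The alternative is *re-optimization*, which computes a new shortest route daily. A basic question in the area is how much the planner loses by keeping the order fixed.

For expected cost, the loss is at most a constant factor when costs are metric and customers are independent [9, 21]. However, shifts, vehicles and service promises are sized for bad days. A planner who needs a route to finish on time with probability $1-\eta$ cares about a quantile of its duration. Combining an expected-cost guarantee with Markov's inequality loses a factor of $1/\eta$ at that quantile.

We show that no dependence on $\eta$ is necessary, and that the planner does not have to choose $\eta$ in advance. Under the same assumptions, one fixed order matches the entire cost distribution of re-optimization up to a constant scale factor.

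### 1.1 Applications of Distributional Guarantees

Our starting point is the work of Lagos, Klapp and Toriello [20] on the Vehicle Routing Problem with Probabilistic Customers (VRP-PC). Their main model minimizes expected cost over routes that remain feasible when every customer appears. They observe that this can be very conservative, and they use a Chernoff bound to express a chance constraint on load as an additive resource. They name chance constraints on resource consumption, and replenishment trips to the depot, as directions for further work.

Route duration is the hard resource in this program. Load is a sum of independent terms, whereas the time needed to reach a customer depends on which earlier customers are present. Duration also depends on the visiting order, which is itself a decision. Our results show that, up to constant factors, duration can nevertheless be treated as a fixed term plus a sum of independent terms. This applies to overtime limits for technicians and to standing delivery routes that must meet several service levels at once.

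### 1.2 Contribution

All results assume a symmetric metric with a depot and independent customers. Customers may also have random service times or demands, with finite, explicitly given distributions. We do not model time windows. Our contributions are:

1. We prove that some a priori tour is stochastically dominated by a constant times re-optimization. For quantile levels at least $\delta$, we find such a tour in randomized time polynomial in the input size and $1/\delta$ (Theorem 2).

2. We introduce a tilted form of Prim's algorithm that satisfies an exact identity for exponential moments. For any one exponential utility, it gives a randomized tour that is no worse than $3.5$ times re-optimization (Proposition 5).

3. We show that any sequence of master routes with geometrically growing length budgets can be merged into one tour. On every customer subset, the merged tour is within a constant factor of each route's budget plus its connection cost (Theorem 11).

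4. We extend the dominance result to a capacitated vehicle with restocking (Corollary 12). When each customer can always be served alone, we also solve the multi-vehicle chance-constrained feasibility problem with the same fleet size and the same reliability $1-\eta\ge 3/4$, using constant-factor larger limits (Theorem 13).

Following a review of the literature, Section 2 gives the model and the main theorem. Section 3 treats one cost threshold, and Section 4 combines all thresholds. Section 5 adds capacities and multiple vehicles, and Section 6 concludes.

### 1.3 Literature Review

The Probabilistic Traveling Salesman Problem is due to Jaillet [16], and [2] compares a priori optimization with re-optimization. Shmoys and Talwar [21] and Garg et al. [9] obtain constant factors in expectation. Their method samples a set of customers, connects the sample, and attaches every other customer to a nearest sampled one. It is derandomized in [24] and improved to a ratio of 3.1 in [3]. Our sampling procedure reduces to theirs when the tilt is zero. We do not improve the constant for expected cost.

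Two lower bounds delimit what is possible. No fixed tour can be guaranteed to be within $o(\log n)$ of optimal on *every* subset [12], so a constant-factor comparison must be between distributions rather than day by day. With asymmetric costs, even the gap in expectation is polynomial [5].

Exact methods for chance-constrained routing appear in [8], and probabilistic customers with deadlines are studied in [4]. Routing with restocking is treated in [1, 10, 13] under an expected-cost objective. Risk-averse two-stage covering problems are approximated in [22, 23], and robust Steiner trees with a bounded number of terminals in [17]. These last three works fix one risk criterion and compare with the best two-stage solution. We know of no earlier result that compares one a priori tour with re-optimization at all quantiles.

Several of our tools have precedents. Exponential tilting is classical, and replacing an adapted sum by a conditionally independent copy is the idea of decoupling [7]. Lemma 6 uses a stopping argument of Hoffmann-Jørgensen type [15]. The additive weights in Section 5.2 are effective sizes in the sense of [19], as are the modified demands of [20]. Goel and Post [11] combine geometrically spaced layers into one tree that is good for all concave cost functions, using the light trees of [18]. We borrow their layering and the portal rule of [18]. Their analysis uses the geometric decay of one aggregate connection cost. That decay is unavailable here, so we prove a bound for each customer separately.

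## 2 Model Formulation and Preliminaries

### 2.1 Routing with Probabilistic Customers

Let $C=\{1,\dots,n\}$ be the customers and $0$ the depot. Travel costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality.

Customer $i$ has a random outcome $\omega_i=(\xi_i,\sigma_i)$. Here $\xi_i\in\{0,1\}$ indicates presence, and $\sigma_i\ge0$ is a service cost that vanishes when $\xi_i=0$. The outcomes are independent across customers. Each has finite support, and all data are explicitly given rationals. The classical problem is the case $\sigma\equiv0$.

Write $\omega=(\omega_1,\dots,\omega_n)$ and $A=A(\omega)=\{i:\xi_i=1\}$. An a priori tour $\tau$ is an ordering of $C$. Let $\mathrm{len}_\tau(A)$ be the length of the closed route from the depot that visits $A$ in that order, and let $\mathrm{tsp}(A)=\min_\tau \mathrm{len}_\tau(A)$. The a priori and re-optimized costs are

$$L_\tau=\mathrm{len}_\tau(A)+\sum_{i\in C}\sigma_i,\qquad L^*=\mathrm{tsp}(A)+\sum_{i\in C}\sigma_i .$$

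For $R\subseteq C$, put $L^*_R=\mathrm{tsp}(A\cap R)+\sum_{i\in R}\sigma_i$. For each outcome, $L^*_R$ is monotone and subadditive in $R$.

### 2.2 Expected Cost and Quantiles

Minimizing expected cost, even exactly, does not control the upper tail.

**Proposition 1.** *For every $m\ge2$ there is an instance with $2m$ customers in which $L^*\le4m+1$ always, while every tour of minimum expected cost has $\mathbb P(L_\tau\ge m^2)>0$.*

*Proof.* Customers $u_1,\dots,u_m$ are always present. Customers $v_1,\dots,v_m$ are each present with probability $p$, and $\sigma\equiv0$. Distances within $\{0,u_1,\dots,u_m\}$ and within $\{v_1,\dots,v_m\}$ equal $1$. Distances between the two groups equal $m+1$, except that $c_{u_iv_i}=m$. This is a metric, and visiting one group after the other gives $L^*\le4m+1$.

In any tour, the depot and the $u_i$ determine $m+1$ gaps. Inserting $v_i$ alone costs $2m$ if its gap is adjacent to $u_i$, and $2m+1$ otherwise. The expected length is $m+1$, plus $p$ times the sum of these insertion costs, plus $O(p^2)$. For small $p$, every optimal tour therefore puts each $v_i$ in a gap adjacent to $u_i$. At least $m/2$ gaps are occupied, and each costs at least $2m$ when all customers appear. □

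Our main result is that a better tour always exists. Throughout, $\Gamma=5\cdot10^5$; we have not tried to optimize this value.

**Theorem 2.** *Consider any instance of the model in Section 2.1.*

*(a) There is an a priori tour $\tau$ such that*

$$\mathbb P(L_\tau\le\Gamma t)\ \ge\ \mathbb P(L^*\le t)\tag{1}$$

*for every $t\ge0$.*

*(b) Given $\delta,\gamma\in(0,1)$, a randomized algorithm returns a tour that, with probability at least $1-\gamma$, satisfies (1) for all $t$ with $\mathbb P(L^*\le t)\ge\delta$. Its running time is polynomial in the input size, $1/\delta$ and $\log(1/\gamma)$.*

In (1), the tour is fixed and only the customers are random. Part (a) implies $\mathbb E\,\varphi(L_\tau)\le\mathbb E\,\varphi(\Gamma L^*)$ for every nondecreasing function $\varphi$. Since $L^*\le L_{\tau'}$ for every tour $\tau'$, the guarantees also hold against any other a priori tour.

Define $\mathrm{VaR}_u(L)=\min\{t:\mathbb P(L\le t)\ge u\}$ and $\mathrm{CVaR}_u(L)=\frac1{1-u}\int_u^1\mathrm{VaR}_s(L)\,ds$.

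**Corollary 3.** *In randomized polynomial time, with high probability, one can find a single tour with $\mathrm{VaR}_u(L_\tau)\le\Gamma\,\mathrm{VaR}_u(L^*)$ for all $u\in[1/2,1]$ and $\mathrm{CVaR}_u(L_\tau)\le2\Gamma\,\mathrm{CVaR}_u(L^*)$ for all $u\in[0,1)$.*

*Proof.* Apply Theorem 2(b) with $\delta=1/2$ and take $t=\mathrm{VaR}_u(L^*)$. Integrating gives the second claim for $u\ge1/2$. For $u<1/2$, monotonicity of quantiles gives $\int_u^1\mathrm{VaR}_s(L_\tau)\,ds\le2\int_{1/2}^1\mathrm{VaR}_s(L_\tau)\,ds$, and the claim follows. □

### 2.3 Backbones

A *backbone* is a fixed set $F\subseteq C$. Let $\mathrm{mst}(F)\le\mathrm{tsp}(F)$ be the length of a minimum spanning tree of $F\cup\{0\}$. Let $c(i,F)$ be the distance from $i$ to $F\cup\{0\}$. The backbone's *connection cost* is

$$Y_F=\sum_{i\in C}\bigl(c(i,F)\,\xi_i+\sigma_i\bigr),$$

which is a sum of independent terms.

A backbone yields a master route in the usual way [21]. Take a closed route of length $\ell$ through $F\cup\{0\}$, and list each other customer after its nearest point on that route. The resulting tour $\tau$ shortcuts a walk that follows the route and makes a round trip to each present customer. Hence

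$$L_\tau\le\ell+2Y_F.\tag{2}$$

## 3 Backbones for a Single Threshold

For a given $t>0$, we seek a backbone with $\mathrm{mst}(F)=O(t)$ and $\mathbb P(Y_F\le O(t))\ge\mathbb P(L^*\le t)$. We first describe the sampling procedure. We then treat thresholds that re-optimization usually meets, followed by those it usually misses.

### 3.1 Tilted Exploration

Algorithm 1 runs Prim's algorithm while revealing customers one at a time. For $\lambda>0$, it favors the presence of customers far from the current tree. Define

$$M_i(\lambda,a)=\mathbb E\,e^{\lambda(a\xi_i+\sigma_i)}.$$

```
input: a real number λ;
set S ← ∅ and mark all customers unexamined;
while some customer is unexamined do
    pick the unexamined i minimizing c(i,S), breaking ties by index;
    set a_i ← c(i,S) and mark i examined;
    draw ω_i = (ξ_i,σ_i) with probability
        P(ω_i) · exp(λ(a_i ξ_i + σ_i)) / M_i(λ,a_i);
    if ξ_i = 1 then add i to S;
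end
return ω;
```

Algorithm 1: Tilted exploration.

Let $\mathbb Q_\lambda$ be the law of the output, so that $\mathbb Q_0=\mathbb P$. The outcome $\omega$ determines the order of examination and the numbers $a_i=a_i(\omega)$, regardless of $\lambda$. Put

$$X(\omega)=\sum_{i\in C}\bigl(a_i(\omega)\xi_i+\sigma_i\bigr),\qquad Z_\lambda(\omega)=\prod_{i\in C}M_i\bigl(\lambda,a_i(\omega)\bigr).$$

**Lemma 4.** *For every outcome $\omega$ and every real $\lambda$, we have $X(\omega)\le L^*(\omega)$ and*

$$\mathbb Q_\lambda(\omega)\,Z_\lambda(\omega)=\mathbb P(\omega)\,e^{\lambda X(\omega)}.\tag{3}$$

*Moreover, fix the backbone $F=A(\omega)$ and evaluate $Y_F$ on a fresh outcome. Then $\mathbb E\,e^{\lambda Y_F}\le Z_\lambda(\omega)$ if $\lambda\ge0$, and $\mathbb E\,e^{\lambda Y_F}\ge Z_\lambda(\omega)$ if $\lambda\le0$.*

*Proof.* Every present customer outside $S$ is still unexamined. Thus each customer added to $S$ is a closest present customer outside the current tree, exactly as in Prim's algorithm. It follows that $\sum_i a_i\xi_i=\mathrm{mst}(A)\le\mathrm{tsp}(A)$, so $X\le L^*$.

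Multiplying the conditional probabilities in Algorithm 1 gives (3). Finally, $S$ is always a subset of $A(\omega)$, so $c(i,F)\le a_i(\omega)$. The last claim follows from $\mathbb E\,e^{\lambda Y_F}=\prod_iM_i(\lambda,c(i,F))$. □

The normalizing factor of the sampler thus bounds the moment generating function of the next day's connection cost. This already gives a small constant for one exponential utility.

**Proposition 5.** *Let $\lambda\ne0$. Draw $\omega$ from $\mathbb Q_{2\lambda}$, and build a master route $\tau$ on $F=A(\omega)$ using an $\alpha$-approximate traveling salesman tour. Taking expectations over both $\tau$ and a fresh outcome,*

$$\frac1\lambda\ln\mathbb E\,e^{\lambda L_\tau}\ \le\ \frac1\lambda\ln\mathbb E\,e^{\lambda(\alpha+2)L^*}.$$

*In particular, the factor $3.5$ is attained in polynomial time using [6].*

*Proof.* For $\lambda>0$, inequality (2) and Lemma 4 give

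$$\mathbb E\,e^{\lambda L_\tau}\le\mathbb E_{\mathbb Q_{2\lambda}}\bigl[e^{\lambda\alpha\,\mathrm{tsp}(A)}Z_{2\lambda}\bigr]=\mathbb E\,e^{\lambda(\alpha\,\mathrm{tsp}(A)+2X)}\le\mathbb E\,e^{\lambda(\alpha+2)L^*}.$$

For $\lambda<0$ both inequalities reverse, and dividing the logarithms by $\lambda$ restores their direction. □

### 3.2 Upper Quantiles

Call an instance *$t$-bounded* if $L^*_{\{i\}}=2c_{0i}\xi_i+\sigma_i\le t$ with probability one for every $i$. Section 3.4 removes this assumption. For an integer $k\ge1$, set

$$\lambda_k=\frac{k\ln2}{8t},\qquad\text{so that}\qquad e^{\lambda_kt}=2^{k/8}.$$

**Lemma 6.** *In a $t$-bounded instance with $\mathbb P(L^*>t)\le2^{-k}$, we have $\mathbb E\,e^{2\lambda_kL^*}\le3.5\cdot2^{k/4}$.*

*Proof.* Scan the customers in index order, collecting them in a block $R$. As soon as $L^*_R>t$, close the block and start a new one. By subadditivity, a closed block has cost at most $2t$. The last, unclosed block has cost at most $t$. If $H$ blocks are closed, then $L^*\le(2H+1)t$.

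Suppose that a block closes at customer $i$. Another can close only if $L^*_{\{i+1,\dots,n\}}>t$. This event is independent of the outcomes already scanned, and by monotonicity it has probability at most $2^{-k}$. Hence $\mathbb P(H\ge h)\le2^{-kh}$, and

$$\mathbb E\,e^{2\lambda_kL^*}\le2^{k/4}\sum_{h\ge0}2^{kh/2}\,2^{-kh}\le\frac{2^{k/4}}{1-2^{-1/2}}<3.5\cdot2^{k/4}.\qquad\square$$

We state the next lemma for $m$ groups of customers, since Section 5.2 needs this form. The sampler does not need to know the groups.

**Lemma 7.** *Suppose that the customers of a $t$-bounded instance can be partitioned into $m$ sets $R$, each with $\mathbb P(L^*_R>t)\le2^{-k}$. Let $\lambda=\lambda_k$. With probability at least $1/2$, an outcome $\omega$ drawn from $\mathbb Q_\lambda$ satisfies*

$$\mathrm{mst}(A(\omega))+\frac1\lambda\ln Z_\lambda(\omega)\le25mt.\tag{4}$$

*If $m=1$ and (4) holds, the backbone $F=A(\omega)$ has $\mathrm{mst}(F)\le25t$ and $\mathbb P(Y_F>41t)\le2^{-2k}$.*

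*Proof.* The variables $L^*_R$ are independent, and their sum is at least $L^*$. Using (3) and applying Lemma 6 to each set,

$$\mathbb E_{\mathbb Q_\lambda}\bigl[e^{\lambda\,\mathrm{mst}(A)}Z_\lambda\bigr]=\mathbb E\,e^{\lambda(\mathrm{mst}(A)+X)}\le\mathbb E\,e^{2\lambda L^*}\le\bigl(3.5\cdot2^{k/4}\bigr)^m.$$

By Markov's inequality, with probability at least $1/2$ the bracketed quantity is at most $(7\cdot2^{k/4})^m\le2^{25km/8}=e^{25\lambda mt}$. This is (4).

Both terms in (4) are nonnegative. For $m=1$, we therefore have $\mathrm{mst}(F)\le25t$, and Lemma 4 gives $\mathbb P(Y_F>41t)\le Z_\lambda(\omega)e^{-41\lambda t}\le e^{-16\lambda t}=2^{-2k}$. □

### 3.3 Lower Quantiles

When $L^*\le t$ is unlikely, re-optimization may meet the threshold through many different short routes. One fixed backbone has to match their combined probability. The following converse to the Chernoff bound reduces this task to exponential moments.

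**Lemma 8.** *Let $Y$ be a sum of finitely many independent variables with values in $[0,1]$, and let $0<\pi\le1/2$. If $\mathbb E\,e^{-kY}\ge\pi e^{-3k}$ for every integer $k\ge1$, then $\mathbb P(Y\le200)\ge\pi$.*

*Proof.* For $\theta\ge0$, consider the law with density $e^{-\theta Y}/\mathbb E\,e^{-\theta Y}$, and let $\mu(\theta)$ be the mean of $Y$ under it. The summands remain independent and lie in $[0,1]$, so the variance of $Y$ is at most $\mu(\theta)$. This variance equals $-\mu'(\theta)$. Thus $\mu$ is nonincreasing and $\mu(\theta+1)\ge\mu(\theta)/e$.

Since $\ln\mathbb E\,e^{-kY}=-\int_0^k\mu(\theta)\,d\theta$, the hypothesis rules out $\mu>100$ everywhere. Let $k\ge0$ be the least integer with $\mu(k)\le100$. If $k=0$, Markov's inequality gives $\mathbb P(Y\le200)\ge1/2\ge\pi$.

Otherwise $36<\mu(k)\le100$. Under the law with parameter $k$, Chebyshev's inequality gives $|Y-\mu(k)|\le\mu(k)/2$ with probability at least $1-4/\mu(k)\ge8/9$. On this event $18\le Y\le150$. Changing back to the original law,

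$$\mathbb P(Y\le150)\ge\tfrac89\,e^{18k}\,\mathbb E\,e^{-kY}\ge\tfrac89\,e^{15k}\pi\ge\pi.\qquad\square$$

**Lemma 9.** *Consider a $t$-bounded instance with $\pi=\mathbb P(L^*\le t)\in(0,1/2]$. With probability at least $\pi/2$, an outcome $\omega$ drawn from $\mathbb P$ gives a backbone $F=A(\omega)$ with $\mathrm{mst}(F)\le t$ and $\mathbb P(Y_F\le200t)\ge\pi$.*

*Proof.* For an integer $k\ge1$, let $E_k$ be the set of outcomes with $L^*(\omega)\le t$ and $Z_{-k/t}(\omega)<\pi e^{-3k}$. For $\omega\in E_k$, identity (3) and $X(\omega)\le t$ give

$$\mathbb P(\omega)=\mathbb Q_{-k/t}(\omega)\,Z_{-k/t}(\omega)\,e^{kX(\omega)/t}\le\pi e^{-2k}\,\mathbb Q_{-k/t}(\omega).$$

Hence $\sum_{k\ge1}\mathbb P(E_k)\le\pi/(e^2-1)<\pi/2$.

With probability at least $\pi/2$, the outcome therefore has $L^*(\omega)\le t$ and lies in no $E_k$. In that case $\mathrm{mst}(F)\le t$, and Lemma 4 gives $\mathbb E\,e^{-kY_F/t}\ge\pi e^{-3k}$ for all $k\ge1$. Each summand of $Y_F$ is at most $c_{0i}\xi_i+\sigma_i\le t$, so Lemma 8 applies to $Y_F/t$. □

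### 3.4 Backbone Selection Algorithm

We now return to a general instance. Let $G_t$ be the event that $L^*_{\{i\}}\le t$ for every $i$. It contains the event $\{L^*\le t\}$ and imposes a separate condition on each customer. If $\mathbb P(G_t)>0$, the conditional law $\mathbb P_t=\mathbb P(\,\cdot\mid G_t)$ therefore defines a $t$-bounded instance with independent customers.

Choose an integer $K\ge1$, polynomially bounded in the input size, such that every possible outcome has probability at least $2^{-K}$. The same bound then holds under $\mathbb P_t$.

Let $\hat Y_F$ be obtained by rounding each summand of $Y_F$ up to a multiple of $t/n$. Then $Y_F\le\hat Y_F\le Y_F+t$. Under $\mathbb P_t$, the variable $\hat Y_F$ has at most $n^2+1$ values, so convolution computes its distribution exactly in polynomial time.

```
input: t > 0 and δ, γ in (0,1);
if P(G_t) = 0 then return ∅;
replace P by P_t, and start a candidate list containing ∅;
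for k = 1,…,K do
    run Algorithm 1 with λ_k, ⌈log₂(2/γ)⌉ times, and list each set A(ω);
end
draw ⌈(2/δ) ln(2/γ)⌉ outcomes from P_t and list each set A(ω);
among the candidates F with mst(F) ≤ 25t,
    return one maximizing P_t(Ŷ_F ≤ 201t);
```

Algorithm 2: Backbone selection.

**Proposition 10.** *Algorithm 2 runs in time polynomial in the size of the instance and of $t$, in $1/\delta$ and in $\log(1/\gamma)$. Its output always satisfies $\mathrm{mst}(F)\le25t$. If $\mathbb P(L^*\le t)\ge\delta$, then with probability at least $1-\gamma$ it also satisfies*

$$\mathbb P(Y_F\le201t)\ge\mathbb P(L^*\le t).\tag{5}$$

*Proof.* Let $\pi=\mathbb P_t(L^*\le t)\ge\delta$ and $\eta=1-\pi$. Call a candidate $F'$ *good* if $\mathrm{mst}(F')\le25t$ and $\mathbb P_t(Y_{F'}\le200t)\ge\pi$. There are three cases.

- If $0<\eta\le1/2$, let $k=\lfloor\log_2(1/\eta)\rfloor\in\{1,\dots,K\}$. Then $2^{-2k}\le2^{-k-1}<\eta\le2^{-k}$. By Lemma 7, each draw with parameter $\lambda_k$ is good with probability at least $1/2$.
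- If $\eta=0$, the same holds with $k=K$, because an event of probability at most $2^{-2K}$ has probability zero.
- If $\eta>1/2$, Lemma 9 shows that each untilted draw is good with probability at least $\delta/2$.

With exact sampling, the list thus contains a good candidate $F'$ with probability at least $1-\gamma/2$. Computing the sampling probabilities to polynomially many bits changes the law of the whole run by at most $\gamma/2$ in total variation. The final selection uses exact rational arithmetic.

When a good candidate is present, the output satisfies

$$\mathbb P_t(Y_F\le201t)\ge\mathbb P_t(\hat Y_F\le201t)\ge\mathbb P_t(\hat Y_{F'}\le201t)\ge\mathbb P_t(Y_{F'}\le200t)\ge\pi.$$

Multiplying by $\mathbb P(G_t)$ gives (5). □

## 4 One Tour for All Thresholds

Different thresholds produce different backbones. It is natural to attach each backbone to the preceding one, but a customer's detours can then accumulate over many layers. The construction below avoids this accumulation. It is deterministic and makes no use of probabilities.

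**Theorem 11.** *Let $F_1,\dots,F_J$ be backbones with $\mathrm{mst}(F_j)\le B_j$, where $B_{j+1}=4B_j$. In polynomial time, one can construct a tour $\tau$ such that, for every $A\subseteq C$ and every $j$,*

$$\mathrm{len}_\tau(A)\le1024\,B_j+448\sum_{v\in A}c(v,F_j).$$

*Proof.* We build a rooted tree whose nodes are copies of locations, and order the customers by a depth-first traversal. Points at distance zero can be identified and visited consecutively, so assume that distinct points have positive distance. All ties are broken by a fixed order.

*Ranks and portals.* Give the depot rank $\rho(0)=0$. For a customer $y$, let $\rho(y)$ be the least $j$ with $y\in F_j$, or $J+1$ if there is none. Let $g(y)>0$ be the distance from $y$ to the nearest point of smaller rank.

For each $j\le J$, double and shortcut the spanning tree of $F_j\cup\{0\}$. This gives a path of length at most $2B_j$ that starts at the depot and visits exactly the points of rank $j$. Scan the path, and declare $y$ a *portal* if its distance along the path from the previous portal is at least $g(y)/2$. For the first point, measure from the depot; that point is always a portal.

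Each point $y$ of rank $j$ belongs to the last portal $x$ at or before it. The distance from $y$ back to $x$ along the path is less than $g(y)/2$. On points of one rank, $g$ is the distance to a fixed set, so $g(x)\ge g(y)-c_{xy}$. Consequently,

$$g(y)\le2g(x),\qquad\text{and}\qquad\sum_{x\text{ portal of rank }j}g(x)\le4B_j.\tag{6}$$

Every point of rank $J+1$ is its own portal.

*Jumps.* For a portal $x$ and a scale $r>0$, define a landing point $z(x,r)$ as follows. Let $z_0$ be a point of least rank within distance $7r/2$ of $x$. For $s=0,1,\dots$, if $z_s\ne0$ and $g(z_s)\le2^{-s}r$, let $z_{s+1}$ be the nearest point of smaller rank. Otherwise stop and set $z(x,r)=z_s$.

The landing point $z$ is within $7r/2+2r=11r/2$ of $x$. If the procedure stops at step $s$ and $z\ne0$, then

$$\rho(z)\le\rho(z_0)-s\qquad\text{and}\qquad r<2^sg(z).\tag{7}$$

Thus a landing point with small $g(z)$ must have correspondingly small rank.

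*The tree.* Let $\langle a\rangle$ be the least integer power of 4 that is at least $a$, allowing negative exponents. The root is located at the depot. Every other node is a pair $(y,r)$, located at customer $y$, where $r$ is a power of 4. Parents are defined as follows.

- If $y$ is not a portal, the parent of $(y,r)$ is $(y',r)$, where $y'$ precedes $y$ on its path.
- If $y$ is a portal, let $z=z(y,r)$. The parent is the root if $z=0$, and is $\bigl(z,\max\{4r,\langle g(z)\rangle\}\bigr)$ otherwise.

The length of an edge is the distance between the locations of its ends. Customer $v$ is represented by the node $(v,\langle g(v)\rangle)$. We keep only these nodes and their ancestors.

The path from $v$ toward the root divides into *stages*. Stage $h$ begins at a node $(y_h,r_h)$, walks back to the portal $x_h$ of $y_h$, and makes one jump. By construction, $r_h\ge g(y_h)$ and $r_{h+1}\ge4r_h$. The walk has length at most $r_h/2$, so

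$$\text{stage }h\text{ has length at most }6r_h,\quad\text{and stages }1,\dots,h\text{ have total length at most }8r_h.\tag{8}$$

A point of rank smaller than $\rho(y_h)$ lies within $3r_h/2$ of $x_h$. Hence ranks strictly decrease between stages, and every path reaches the root. No path repeats a location, so the tree has at most $n^2+1$ nodes.

By (8), the stages before $h$ have total length at most $2r_h$. Hence $x_h$ is within $5r_h/2$ of $v$, and therefore

$$\text{the point }z_0\text{ of stage }h\text{ has rank no larger than any point within }r_h\text{ of }v.\tag{9}$$

*Stages charged to the backbone.* Fix $j$. Call a stage with portal $x$ and scale $r$ *cheap* if

$$\rho(x)\le j\qquad\text{and}\qquad r\le8\cdot2^{\,j-\rho(x)}g(x).$$

All stages with the same pair $(x,r)$ use nested walks and the same jump, so their union has length at most $6r$. Summing over powers of 4, the cheap stages with portal $x$ have a union of length at most $64\cdot2^{j-\rho(x)}g(x)$. By (6), the union of all cheap stages has length at most

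$$\sum_{i=1}^j64\cdot2^{j-i}\cdot4B_i=256\,B_j\sum_{i=1}^j2^{i-j}\le512\,B_j.\tag{10}$$

*Stages charged to a customer.* Fix a customer $v$ and let $d=c(v,F_j)$. Some point of rank at most $j$ is within distance $d$ of $v$. We claim that the stages on $v$'s path that are not cheap have total length at most $224d$.

By (8), the stages with scale less than $d$ have total length at most $8d$. If there are other stages, let $h$ be the first with $r_h\ge d$.

Consider any stage after $h$, beginning at $(z,r')$. The preceding stage has a scale $r\ge d$, so (9) gives $\rho(z_0)\le j$ for its jump. By (7), $\rho(z)\le j$ and

$$r'=\max\{4r,\langle g(z)\rangle\}\le4\cdot2^{\,j-\rho(z)}g(z).$$

By (6), this stage is cheap.

It remains to consider stage $h$. If $h>1$ and $r_h=4r_{h-1}$, then $r_h<4d$. Otherwise $r_h=\langle g(y_h)\rangle<4g(y_h)$, and there are two possibilities.

- If $\rho(y_h)\le j$, the stage is cheap by (6).
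- If $\rho(y_h)>j$, then $g(y_h)\le c_{y_hv}+d\le9d$, so $r_h\le36d$.

Thus stage $h$ is cheap or has length at most $216d$. This proves the claim.

*The tour.* List the customers in the order in which a fixed depth-first traversal first reaches their nodes. For any $A$, the induced order is a depth-first order of the subtree connecting $A$ to the root. By the triangle inequality, $\mathrm{len}_\tau(A)$ is at most twice the length of this subtree. By (10) and the claim, that length is at most $512B_j+224\sum_{v\in A}c(v,F_j)$. □

*Proof of Theorem 2.* If all travel and service costs are zero, any tour works. Otherwise, let $t_1$ be the smallest positive travel or service cost, and put $t_j=4^{j-1}t_1$. Let $J\ge1$ be least such that $t_J\ge\sum_i(2c_{0i}+\max\sigma_i)$. Then $J$ is polynomial in the input size, and $L^*\le t_J$ always.

Run Algorithm 2 for each $t_j$, with failure probability $\gamma/J$, to obtain $F_j$. Apply Theorem 11 with $B_j=25t_j$. For every outcome and every $j$, the resulting tour satisfies

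$$L_\tau\le25600\,t_j+448\,Y_{F_j}.\tag{11}$$

With probability at least $1-\gamma$, inequality (5) holds for every $t_j$ with $\mathbb P(L^*\le t_j)\ge\delta$. Assume this, and take any $t$ with $\mathbb P(L^*\le t)\ge\delta$.

If $t<t_1$, then $L^*\le t$ forces $L^*=0$. In that case all present customers are at the depot's location and have no service cost, so $L_\tau=0$ and (1) holds.

If $t\ge t_1$, let $j$ be least with $t_j\ge t$, or $j=J$ if there is no such index. Then $t_j\le4t$ and $\mathbb P(L^*\le t_j)\ge\mathbb P(L^*\le t)$. By (11), the event $Y_{F_j}\le201t_j$ implies $L_\tau\le115648\,t_j\le\Gamma t$. Now (5) gives (1), which proves part (b).

For part (a), take $\delta=2^{-K}$ and $\gamma=1/2$. Every event of positive probability has probability at least $\delta$. A successful run therefore returns a tour satisfying (1) for all $t$. □

## 5 Capacities and Multiple Vehicles

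We now turn to the two extensions proposed in [20]. In this section, vehicles have capacity $q$. Each customer's outcome includes a demand $D_i\in[0,q]$, which is zero when the customer is absent. Outcomes remain independent across customers.

### 5.1 Restocking Recourse

A vehicle leaves the depot full and follows $\tau$, skipping absent customers. If its stock is insufficient on arrival at a customer, it makes a round trip to the depot, refills to $q$, and then serves that customer. This policy needs to learn a demand only on arrival.

Let $V_\tau$ be its travel cost. Let $V^*$ be the optimal travel cost of the capacitated routing problem when all outcomes are known in advance and any number of trips is allowed.

**Corollary 12.** *There is an a priori tour with $\mathbb P(V_\tau\le6\Gamma t)\ge\mathbb P(V^*\le t)$ for every $t\ge0$. The algorithm of Theorem 2(b) gives this guarantee for all $t$ with $\mathbb P(V^*\le t)\ge\delta$.*

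*Proof.* Define service costs $\sigma_i=2c_{0i}D_i/q$. Concatenating trips shows that $V^*\ge\mathrm{tsp}(A)$. A trip costs at least $2c_{0i}$ for each customer it serves and carries at most $q$, which gives the radial bound $V^*\ge\sum_i\sigma_i$ of [14]. Thus $L^*\le2V^*$.

Let $i_0$ be the first present customer, and let $i_1,i_2,\dots$ be the customers at which the vehicle refills. Let $S_h$ be the stretch of present customers from $i_{h-1}$ to $i_h$, inclusive, and let $\ell_h$ be its length along the tour. The total demand in $S_h$ exceeds $q$. Each $i\in S_h$ satisfies $c_{0i_h}\le\ell_h+c_{0i}$. Averaging these inequalities with weights $D_i$ gives

$$2c_{0i_h}\le2\ell_h+\sum_{i\in S_h}\sigma_i.$$

The stretches share no edges, and each customer lies in at most two of them. Hence $V_\tau\le3\,\mathrm{len}_\tau(A)+2\sum_i\sigma_i\le3L_\tau$. Apply Theorem 2 at threshold $2t$. □

### 5.2 Chance Constraints

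Interpret $c$ as travel time, and let each outcome also include a service time $s_i\ge0$, which is zero for an absent customer. A route's duration is its travel time plus its service time. We are given $m$ vehicles, a duration limit $T>0$ and a tolerance $\eta\in(0,1/4]$.

The benchmark assigns customers to fixed districts, but may re-optimize each district's route daily. It therefore includes every a priori plan.

**Theorem 13.** *Assume that $2c_{0i}+s_i\le T$ and $D_i\le q$ always hold. Suppose that the customers can be partitioned into $m$ districts such that, in each district, the re-optimized duration exceeds $T$ with probability at most $\eta$ and the load exceeds $q$ with probability at most $\eta$. Then, in expected polynomial time, one can find at most $m$ a priori routes covering all customers, each satisfying*

$$\mathbb P\bigl(\text{duration}\le413\,T\ \text{ and }\ \text{load}\le154\,q\bigr)\ge1-\eta.$$

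*Proof.* Set $\sigma_i=s_i+TD_i/q$ and $t=2T$. The resulting instance is $t$-bounded. Let $k=\lfloor\log_2(1/(2\eta))\rfloor\ge1$ and $\lambda=\lambda_k$. Every district $R$ has $\mathbb P(L^*_R>t)\le2\eta\le2^{-k}$. Also, $2^{-3k}\le2^{-k-2}<\eta$.

Run Algorithm 1 and let $F=A(\omega)$. Each number $\lambda^{-1}\ln M_i(\lambda,a_i)$ lies in $[0,t]$. Compute a rational upper bound $w_i\le t$ for it, with error at most $t/n$. By Lemma 7, with probability at least $1/2$,

$$\mathrm{mst}(F)+\sum_{i\in C}w_i\le26mt.\tag{12}$$

Repeat until (12) holds. Sampling with finite precision leaves the success probability bounded below by a positive constant.

Take a closed route through $F\cup\{0\}$ of length at most $2\,\mathrm{mst}(F)$. A customer's *anchor* is its nearest point of $F\cup\{0\}$. Sort the customers by the position of their anchors along this route. Give each customer a coordinate equal to that position plus the sum of $w_i$ over all preceding customers. By (12), all coordinates lie in $[0,52mt]$. Partition this range into $m$ intervals of length $52t$, and make the customers of each interval one route, in sorted order.

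For such a route $R$, the anchors lie on a subpath of length at most $52t$, and $\sum_{i\in R}w_i\le53t$. Let $Y=\sum_{i\in R}(c(i,F)\xi_i+\sigma_i)$. Since $c(i,F)\le a_i$, independence gives

$$\mathbb P(Y>77t)\le\exp\Bigl(\lambda\sum_{i\in R}w_i-77\lambda t\Bigr)\le2^{-3k}<\eta.$$

Suppose that $Y\le77t=154T$. Then the load is at most $qY/T\le154q$. The realized route shortcuts a walk that goes from the depot to the first anchor, follows the subpath with a round trip to each present customer, and returns. Each depot leg takes at most $T/2$. The duration is therefore at most $T+52t+2Y\le413T$. □

The weights $w_i$ have the same form as the modified demands in [20, Section 2.4], with the distance $a_i$ added to the customer's consumption. Once the backbone has been sampled, this one additive resource accounts for travel time as well as load.

## 6 Conclusions

For independent customers in a symmetric metric with a depot, fixing the visiting order costs only a constant factor across the whole cost distribution. A tour with this property can be computed efficiently for all quantile levels above any inverse-polynomial value, including the most extreme upper quantiles. The same methods apply to restocking and to chance constraints on duration and load.

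Several questions remain. The constant in Theorem 2 is far larger than the factor $3.5$ available for one exponential utility, and its best value is unknown. Our algorithm is not polynomial for exponentially unlikely *low* costs, where we prove only existence. Theorem 13 controls fleet size and reliability but not expected travel cost, and a joint guarantee would be useful. Finally, the additive weights of Section 5.2 suggest a way to include duration chance constraints in column generation; we have not tested this computationally.

## References

[1] D. J. Bertsimas, *A vehicle routing problem with stochastic demand*, Operations Research **40** (1992), 574–585.

[2] D. J. Bertsimas, P. Jaillet, and A. R. Odoni, *A priori optimization*, Operations Research **38** (1990), 1019–1033.

[3] J. Blauth, M. Neuwohner, L. Puhlmann, and J. Vygen, *Improved guarantees for the a priori TSP*, Proceedings of ISAAC, 2023.

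[4] A. M. Campbell and B. W. Thomas, *Probabilistic traveling salesman problem with deadlines*, Transportation Science **42** (2008), 1–21.

[5] M. Christalla, L. Puhlmann, and V. Traub, *Approximating asymmetric a priori TSP beyond the adaptivity gap*, arXiv:2510.17595, 2025.

[6] N. Christofides, *Worst-case analysis of a new heuristic for the travelling salesman problem*, Report 388, Carnegie Mellon University, 1976.

[7] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

[8] T. Dinh, R. Fukasawa, and J. Luedtke, *Exact algorithms for the chance-constrained vehicle routing problem*, Proceedings of IPCO, 2016.

[9] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski, *Stochastic analyses for online combinatorial optimization problems*, Proceedings of SODA, 2008.

[10] M. Gendreau, G. Laporte, and R. Séguin, *An exact algorithm for the vehicle routing problem with stochastic demands and customers*, Transportation Science **29** (1995), 143–155.

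[11] A. Goel and I. Post, *One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk*, Theory of Computing **8** (2012), 351–368.

[12] I. Gorodezky, R. D. Kleinberg, D. B. Shmoys, and G. Spencer, *Improved lower bounds for the universal and a priori TSP*, Proceedings of APPROX, 2010.

[13] A. Gupta, V. Nagarajan, and R. Ravi, *Approximation algorithms for VRP with stochastic demands*, Operations Research **60** (2012), 123–127.

[14] M. Haimovich and A. H. G. Rinnooy Kan, *Bounds and heuristics for capacitated routing problems*, Mathematics of Operations Research **10** (1985), 527–542.

[15] J. Hoffmann-Jørgensen, *Sums of independent Banach space valued random variables*, Studia Mathematica **52** (1974), 159–186.

[16] P. Jaillet, *A priori solution of a traveling salesman problem in which a random subset of the customers are visited*, Operations Research **36** (1988), 929–936.

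[17] R. Khandekar, G. Kortsarz, V. Mirrokni, and M. R. Salavatipour, *Two-stage robust network design with exponential scenarios*, Algorithmica **65** (2013), 391–408.

[18] S. Khuller, B. Raghavachari, and N. Young, *Balancing minimum spanning trees and shortest-path trees*, Algorithmica **14** (1995), 305–321.

[19] J. Kleinberg, Y. Rabani, and É. Tardos, *Allocating bandwidth for bursty connections*, SIAM Journal on Computing **30** (2000), 191–217.

[20] F. Lagos, M. A. Klapp, and A. Toriello, *Branch-and-price for routing with probabilistic customers*, manuscript, March 2019.

[21] D. B. Shmoys and K. Talwar, *A constant approximation algorithm for the a priori traveling salesman problem*, Proceedings of IPCO, 2008.

[22] A. M.-C. So, J. Zhang, and Y. Ye, *Stochastic combinatorial optimization with controllable risk aversion level*, Mathematics of Operations Research **34** (2009), 522–537.

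[23] C. Swamy, *Risk-averse stochastic optimization: Probabilistically-constrained models and algorithms for black-box distributions*, Proceedings of SODA, 2011.

[24] A. van Zuylen, *Deterministic sampling algorithms for network design*, Algorithmica **60** (2011), 110–151.
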